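\documentclass[10pt]{article}
\usepackage{fullpage,bm,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\vpsi}{\bm{\psi}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\td}{\tilde d}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\eb}{\varepsilon_{\mathrm{bias}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Short Proofs of the Global Convergence of Natural Policy Gradient with Hessian-aided Momentum}
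\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
NPG-HM is a natural policy gradient method with Hessian-aided momentum. Feng, Wei and Chen bounded the optimality gap of its last iterate under Fisher non-degeneracy and a bounded compatible approximation error. We give a self-contained proof of their theorem in two paragraphs. It rests on the observation of Naskar et al.\ that these two conditions, imposed at every parameter, make every policy near-optimal, but it replaces Ekeland's variational principle and a limiting argument by the first-order condition at a single maximum. We also prove the stronger form of the theorem in which the two conditions hold only along the iterates, where that observation fails. There, two elementary lemmas and one linear recursion replace the ten lemmas of the original analysis, and the number of inner stochastic gradient steps may be arbitrary.
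\end{abstract}

\section{Introduction}

In reinforcement learning, an agent interacts with a Markov decision process $(\mathcal S,\mathcal A,P,r,\gamma)$ with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, rewards $r(s,a,s')\in[-1,1]$ and discount factor $\gamma\in(0,1)$. A policy $\pi_{\vth}$ with parameter $\vth\in\R^d$ generates a trajectory through $s^0\sim\rho$, $a^h\sim\pi_{\vth}(\cdot|s^h)$ and $s^{h+1}\sim P(\cdot|s^h,a^h)$. Writing $r^h=r(s^h,a^h,s^{h+1})$, the agent seeks to maximize
\begin{align*}
J(\vth)=\E\sum_{h=0}^\infty\gamma^hr^h .
\end{align*}
We fix an optimal policy $\pi^*$, which need not belong to the parameterized class, and denote its return by $J^*$.

Natural policy gradient (NPG) \cite{kakade01} preconditions $\nabla J$ with the Fisher information matrix. The NPG-HM method of Feng, Wei and Chen \cite{fwc} estimates the gradient by Hessian-aided momentum and applies the preconditioner approximately, by $K$ steps of stochastic gradient descent (SGD). Their main theorem bounds the expected gap after $T$ iterations by a term of order $T^{-1/2}$ plus an approximation floor. Our purpose is to prove this theorem as simply as possible. We begin with the arguments that are already available.

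\subsection{Related works}

\paragraph{Sample complexity for global convergence.}
Liu et al.\ \cite{liu} combined Fisher non-degeneracy with the compatible approximation error of Agarwal et al.\ \cite{aklm}. Together the two conditions imply a relaxed weak gradient dominance inequality \cite{ding}. Under this inequality, a last-iterate sample complexity of $\widetilde{\calO}(\varepsilon^{-2})$ is known for the Hessian-aided method HARPG \cite{fatkhullin} and for methods based on defensive importance sampling \cite{cesani}. For an accelerated NPG method, $\calO(\varepsilon^{-2})$ samples suffice for the gap averaged over the iterates \cite{mondal}.

\paragraph{The original analysis of NPG-HM.}
The proof in \cite{fwc} goes through ten lemmas. It bounds the distance from the SGD output to the exact solution of the sub-problem by the least-squares theorem of Bach and Moulines \cite{bach}. Absorbing this error requires $K$ to be of order $\kappa^4d$, where $\kappa$ is a condition number. A quadratic recursion is then linearized under a case distinction. This proof invokes the two conditions only at the iterates.

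\paragraph{Consequences of uniform assumptions.}
Naskar et al.\ \cite[Theorem 3.5 and Corollary 3.6]{naskar} recently showed that if the two conditions hold on all of $\R^d$, then every policy in the class is already within the approximation floor. This implies the theorem of \cite{fwc}, and it is the shortest earlier route to it that we know. Their proof takes a minimizing sequence of almost stationary points from Ekeland's variational principle \cite{ekeland}, applies gradient dominance along the sequence, and passes to the limit.

\subsection{Main contributions}

\begin{itemize}
\item We prove the main theorem of \cite{fwc} (Theorem~\ref{thm:main} below) from the definitions, with implicit constant one. The proof consists of a telescoping sum, the Cauchy--Schwarz inequality, and the vanishing of a gradient at a maximum. The insight that the algorithm plays no role under uniform assumptions belongs to \cite{naskar}. Their argument is already short, and our saving over it is that neither a variational principle nor a limit is needed.

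\item We give a short proof of the stronger statement in which the two conditions are assumed only along the iterates (Theorem~\ref{thm:path}). An example shows that the conclusion of \cite{naskar} is false in this setting, so the algorithm has to be analyzed. The simplification comes from never estimating the error of the sub-problem solver. We only show that its output is well correlated with its input (Lemma~\ref{lem:sgd}), which is true for every $K\ge1$. Table~\ref{tab} compares the proofs.
\end{itemize}

\begin{table}[ht!]
\centering
\caption{Proofs of the last-iterate bound for NPG-HM. The second column shows where Fisher non-degeneracy and the approximation error bound are used.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
\toprule
Proof & Conditions used at & Inner steps & Main imported result\\
\hline
Naskar et al.\ \cite{naskar} & every parameter & irrelevant & Ekeland's principle\\
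\textbf{Section~\ref{sec:main}} & every parameter & irrelevant & none\\
\hline
Feng et al.\ \cite{fwc} & the iterates & $K\ge48\kappa^4(\sqrt{2d}+1)^2$ & Bach--Moulines theorem\\
\textbf{Section~\ref{sec:path}} & the iterates & $K\ge1$ & none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper organization}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:alg} states the algorithm and the two theorems. Section~\ref{sec:main} contains the entire proof of the main theorem. The stronger statement is proved in Section~\ref{sec:path} and illustrated in Section~\ref{sec:example}. After the conclusions in Section~\ref{sec:concl}, its two lemmas are proved in Section~\ref{sec:lemmas}.

\section{Preliminaries}\label{sec:prelim}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Let $V^{\pi_{\vth}}(s)$ be the expected discounted return of $\pi_{\vth}$ from $s^0=s$. The advantage function is
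\begin{align*}
A^{\pi_{\vth}}(s,a)=\E_{s'\sim P(\cdot|s,a)}\big[r(s,a,s')+\gamma V^{\pi_{\vth}}(s')\big]-V^{\pi_{\vth}}(s).
\end{align*}
The state-action visitation distribution of a policy $\pi$ is $\td_\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P_\pi\{(s^h,a^h)\in\cdot\}$. The densities $\pi_{\vth}(a|s)$ are positive and twice continuously differentiable in $\vth$, and $\vpsi_{\vth}(s,a)=\nabla\log\pi_{\vth}(a|s)$ is the score.

\subsection{Policy gradient}
For a horizon $H\ge1$, let $J^H(\vth)=\E\sum_{h<H}\gamma^hr^h$, and let $p_{\vth}$ be the law of a trajectory $\tau$ of length $H$ under $\pi_{\vth}$. With $\vz_i=\sum_{h=0}^i\vpsi_{\vth}(s^h,a^h)$, the usual unbiased estimators of $\nabla J^H(\vth)$ and $\nabla^2J^H(\vth)$ are
\begin{align}\label{eq:est}
\vg(\tau;\vth)=\sum_{i=0}^{H-1}\gamma^ir^i\vz_i,\qquad
\mH(\tau;\vth)=\vg(\tau;\vth)\,\vz_{H-1}^\tran+\sum_{i=0}^{H-1}\gamma^ir^i\,\nabla\vz_i .
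\end{align}
These are the estimators of \cite{fwc}, with the order of summation exchanged.

\subsection{Natural policy gradient}
The Fisher information matrix and, when it is invertible, the NPG direction are
\begin{align*}
\mF(\vth)=\E_{(s,a)\sim\td_{\pi_{\vth}}}\big[\vpsi_{\vth}(s,a)\vpsi_{\vth}(s,a)^\tran\big],\qquad
\vw^*_{\vth}=\mF(\vth)^{-1}\nabla J(\vth).
\end{align*}
Given a gradient estimate $\vu$, one approximates $\mF(\vth)^{-1}\vu$ by running SGD on the sub-problem of minimizing $\frac12\vw^\tran\mF(\vth)\vw-\ip{\vu}{\vw}$.

\subsection{Hessian-aided momentum variance reduction}
Let $\hat{\vth}$ be uniform on the segment from $\vth$ to $\vth'$, and let $\hat\tau\sim p_{\hat{\vth}}$. By the fundamental theorem of calculus,
\begin{align}\label{eq:ftc}
\E\big[\mH(\hat\tau;\hat{\vth})(\vth'-\vth)\big]=\nabla J^H(\vth')-\nabla J^H(\vth).
\end{align}
A gradient estimate at $\vth$ can therefore be carried over to $\vth'$ without importance weights \cite{shen,saleh,fatkhullin}.

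\section{NPG-HM and Its Global Convergence}\label{sec:alg}

\subsection{NPG-HM}
Algorithms~\ref{alg:hm} and~\ref{alg:sgd} restate the method of \cite{fwc}. Its schedules are
\begin{align*}
\beta_t=\frac{\tau_0}{t+\tau_0},\qquad \alpha_t=\alpha_0\beta_t^{1/2},
\end{align*}
and $M_g$ is the score bound in Assumption~\ref{ass:reg}. Every sample is drawn afresh, given the past. The inner loop starts at zero, as in \cite[Lemma 4.5]{fwc}.

\begin{algorithm}[ht!]
\caption{NPG-HM}\label{alg:hm}
\KwIn{$\vth_1$, $T$, $H$, $K$, $\alpha_0$, $\tau_0$}
\For{$t=1,\dots,T-1$}{
Draw $\tau_t\sim p_{\vth_t}$\;
\eIf{$t=1$}{$\vu_1=\vg(\tau_1;\vth_1)$\;}{
Draw $\hat{\vth}_t$ uniformly on the segment from $\vth_{t-1}$ to $\vth_t$, and $\hat\tau_t\sim p_{\hat{\vth}_t}$\;
$\vu_t=\beta_t\vg(\tau_t;\vth_t)+(1-\beta_t)\big(\vu_{t-1}+\mH(\hat\tau_t;\hat{\vth}_t)(\vth_t-\vth_{t-1})\big)$\;}
$\vw_t=\text{NPG-SGD}(\vth_t,\vu_t)$ and $\vth_{t+1}=\vth_t+\alpha_t\vw_t$\;
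}
\KwOut{$\vth_T$}
\end{algorithm}

\begin{algorithm}[ht!]
\caption{NPG-SGD$(\vth,\vu)$}\label{alg:sgd}
Set $\vw^0=\bm0$ and $\eta=1/(4M_g)$\;
\For{$k=0,\dots,K-1$}{
Draw $(s_k,a_k)\sim\td_{\pi_{\vth}}$ and set $\vx_k=\vpsi_{\vth}(s_k,a_k)$\;
$\vw^{k+1}=(\mI-\eta\vx_k\vx_k^\tran)\vw^k+\eta\vu$\;
}
\KwOut{$\frac1{K+1}\sum_{k=0}^K\vw^k$}
\end{algorithm}

\subsection{Global convergence of NPG-HM}
The hypotheses are those of \cite{fwc}. The constants $M_g,M_h,\mu_F>0$ and $\eb\ge0$ do not depend on $\vth$.

\begin{assumption}\label{ass:reg}
For all $\vth,s,a$, we have $\|\vpsi_{\vth}(s,a)\|^2\le M_g$ and $\|\nabla^2\log\pi_{\vth}(a|s)\|\le M_h$.
\end{assumption}

\begin{assumption}[at a parameter $\vth$]\label{ass:fisher}
We have $\mF(\vth)\succcurlyeq\mu_F\mI$ and
\begin{align*}
\E_{(s,a)\sim\td_{\pi^*}}\Big[\big(A^{\pi_{\vth}}(s,a)-(1-\gamma)\ip{\vw^*_{\vth}}{\vpsi_{\vth}(s,a)}\big)^2\Big]\le\eb .
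\end{align*}
\end{assumption}

Throughout, $\Delta_t=\E[J^*-J(\vth_t)]$ and
\begin{gather*}
b=\frac{\sqrt{\eb}}{1-\gamma},\qquad \kappa=\frac{M_g}{\mu_F},\qquad L=\frac{M_g+M_h}{(1-\gamma)^2},\\
\nu_g^2=\frac{M_g}{(1-\gamma)^3},\qquad \nu_h^2=\frac{2H^2M_g^2}{(1-\gamma)^3}+\frac{2M_h^2}{(1-\gamma)^4}.
\end{gather*}
Note that $\kappa\ge1$, because $\mF(\vth)\preccurlyeq M_g\mI$.

\begin{theorem}[{\cite[Theorem 3.1]{fwc}}]\label{thm:main}
Let Assumption~\ref{ass:reg} hold, and let Assumption~\ref{ass:fisher} hold at every $\vth\in\R^d$. Run NPG-HM with
\begin{align}\label{eq:param}
\tau_0\ge20,\quad H=\Big\lceil\frac{\log(T+\tau_0)}{\log(1/\gamma)}\Big\rceil,\quad
\alpha_0=\frac{\mu_F}{\sqrt{\kappa\tau_0(12L^2+6\nu_h^2)}},\quad K\ge48\kappa^4(\sqrt{2d}+1)^2 .
\end{align}
Then
\begin{align}\label{eq:main}
\Delta_T\lesssim\frac{\Delta_1}{T^2}+\frac{\nu_g^2}{T^2}+\frac{\kappa^{3/2}}{1-\kappa^4d/K}\,\frac1{\sqrt T}+\frac1{T^{3/2}}+\frac{\sqrt{\eb}}{1-\gamma}.
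\end{align}
\end{theorem}

We prove \eqref{eq:main} with $\le$ in place of $\lesssim$. The next theorem requires Assumption~\ref{ass:fisher} only where the algorithm goes, and it allows a wider range of parameters.

\begin{theorem}\label{thm:path}
Let Assumption~\ref{ass:reg} hold. Run NPG-HM with integers $T\ge2$ and $H,K\ge1$, with $\tau_0\ge8$, and with $0<\alpha_0\le\mu_F/(\sqrt{120}\,\nu_h)$. Suppose that, almost surely, Assumption~\ref{ass:fisher} holds at $\vth_1,\dots,\vth_{T-1}$. Put
\begin{align*}
N=T+\tau_0,\qquad c_K=1+\frac{4\kappa}K,\qquad
C=\frac{5\kappa c_K}{\alpha_0\sqrt{\tau_0}}+\frac{8\alpha_0\tau_0^{3/2}\nu_g^2}{\mu_F}.
\end{align*}
Then
\begin{align}\label{eq:path}
\Delta_T\le\frac{3\tau_0^2}{2N^2}\Big(\Delta_1+\frac{5\alpha_0\nu_g^2}{\mu_F}\Big)+\frac C{\sqrt N}+\frac{3\nu_h\gamma^H}{\mu_F}+\frac{\sqrt{\eb}}{1-\gamma}.
\end{align}
\end{theorem}

\begin{remark}
The choice \eqref{eq:param} is admissible in Theorem~\ref{thm:path}. It gives $c_K\le2$, $\gamma^H\le1/N$ and
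\begin{align*}
\frac{\kappa}{\alpha_0\sqrt{\tau_0}}=\kappa^{3/2}\,\frac{\sqrt{12L^2+6\nu_h^2}}{\mu_F}.
\end{align*}
The third term of \eqref{eq:path} is then at most the second. Hence \eqref{eq:path} also yields \eqref{eq:main} under the convention of \cite{fwc}, where $\lesssim$ absorbs $\tau_0$ and problem constants, including the last fraction above. Through $H$, this fraction is of order $\log T$, both in \cite{fwc} and in \eqref{eq:path}. The proof of Theorem~\ref{thm:main} incurs no such factor.
\end{remark}

\begin{remark}
The dimension does not appear in \eqref{eq:path}, and $K\ge4\kappa$ already gives $c_K\le2$. At the other extreme, $K=1$ gives $\vw_t=\eta\vu_t/2$, which is the HARPG update of \cite{fatkhullin}. One argument thus covers both methods and everything between them.
\end{remark}

\section{Proof of Main Theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
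Let Assumption~\ref{ass:fisher} hold at $\vth$. Along a trajectory of $\pi^*$, the variables $A^{\pi_{\vth}}(s^h,a^h)$ and $r^h+\gamma V^{\pi_{\vth}}(s^{h+1})-V^{\pi_{\vth}}(s^h)$ have the same mean. When these are summed with weights $\gamma^h$, the values telescope, which gives the equality in
\begin{align}\label{eq:dom}
J^*-J(\vth)=\frac1{1-\gamma}\,\E_{(s,a)\sim\td_{\pi^*}}\big[A^{\pi_{\vth}}(s,a)\big]\le b+\sqrt{M_g}\,\big\|\mF(\vth)^{-1}\nabla J(\vth)\big\|.
\end{align}
For the inequality, subtract and add $(1-\gamma)\ip{\vw^*_{\vth}}{\vpsi_{\vth}(s,a)}$ inside the expectation, and apply Cauchy--Schwarz to each of the two parts.

Put $D(\vth)=J^*-J(\vth)-b$ and $c=\sqrt{M_g}/\mu_F$. By \eqref{eq:dom}, $D\le c\|\nabla D\|$ on $\R^d$. Suppose that $D$ is positive somewhere. Since $|J|\le1/(1-\gamma)$, the quotient $D(\vth)/(4c^2+\|\vth\|^2)$ tends to zero at infinity, so it attains a positive maximum. At the maximizer $\vth$ its gradient vanishes, and hence
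\begin{align*}
0<D(\vth)\le c\,\|\nabla D(\vth)\|=\frac{2c\|\vth\|}{4c^2+\|\vth\|^2}\,D(\vth)\le\frac12D(\vth),
\end{align*}
which is impossible. Thus $D\le0$ everywhere, and in particular $\Delta_T\le b$. This is the last term of \eqref{eq:main}. The other four terms are nonnegative, because $\Delta_1\ge0$ and $K>\kappa^4d$.
\end{proof}

\begin{remark}
The equality in \eqref{eq:dom} is the performance difference lemma \cite{kl}, and the inequality is the gradient dominance of \cite{ding} in the form used in \cite{fwc}. The conclusion $D\le0$ is due to \cite{naskar}. Dividing by a growing function to force a maximum is the classical Phragm\'en--Lindel\"of device. It is also well known that compactness can take the place of Ekeland's principle in finite dimension \cite{hu}.
\end{remark}

\section{Proof under Conditions along the Iterates}\label{sec:path}

Theorem~\ref{thm:path} needs two lemmas, whose proofs are in Section~\ref{sec:lemmas}. The first collects standard estimates (cf.\ \cite{shen,yuan}). The second contains all that we use about the sub-problem.

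\begin{lemma}\label{lem:est}
Under Assumption~\ref{ass:reg}, for every $\vth$ and $\tau\sim p_{\vth}$, the estimators \eqref{eq:est} are unbiased for $\nabla J^H(\vth)$ and $\nabla^2J^H(\vth)$, and
\begin{align*}
\E\|\vg\|^2\le\nu_g^2,\qquad \E\|\mH\|^2\le\nu_h^2,\qquad
|J-J^H|\le\frac{\nu_h\gamma^H}{M_g},\qquad \|\nabla J-\nabla J^H\|\le\frac{\nu_h\gamma^H}{\sqrt{M_g}}.
\end{align*}
In particular, $\|\nabla^2J^H\|\le\nu_h$.
\end{lemma}

\begin{lemma}\label{lem:sgd}
Let Assumption~\ref{ass:reg} hold and let $\mF(\vth)\succcurlyeq\mu_F\mI$. For every $\vu\in\R^d$ and $K\ge1$, the output $\vw$ of Algorithm~\ref{alg:sgd} satisfies
\begin{align*}
\mu_F\,\E\|\vw\|^2\le2\,\E\ip{\vu}{\vw}\qquad\text{and}\qquad
\mu_F\,\|\mF(\vth)^{-1}\vu\|^2\le2c_K\,\E\ip{\vu}{\vw}.
\end{align*}
\end{lemma}

The correlation $\E\ip{\vu}{\vw}$ is the gain that a step along $\vw$ promises. By the first inequality, it pays for all errors caused by taking the step. By the second and \eqref{eq:dom}, it also controls the optimality gap.

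\begin{proof}[Proof of Theorem~\ref{thm:path}]
For the analysis, define $\vu_T$ by the same rule as the earlier $\vu_t$. Let $\ve_t=\vu_t-\nabla J^H(\vth_t)$ and $\zeta=\nu_h\gamma^H/\mu_F$, and set
\begin{gather*}
P_t=\E\ip{\vu_t}{\vw_t},\qquad W_t=\mu_F\,\E\|\vw_t\|^2,\qquad V_t=\frac{\E\|\ve_t\|^2}{\mu_F},\\
\delta_t=J^*-b-2\zeta-\E J^H(\vth_t),\qquad U_t=\frac{4\alpha_t}{\beta_t}V_t,\qquad \Lambda_t=\delta_t+U_t .
\end{gather*}
These are finite, since $\vu_t$ and $\vw_t$ are bounded for each $t$. Fix $1\le t<T$ and write $n=t+\tau_0$.

\medskip\noindent\emph{Step 1: the change of $\Lambda_t$.}
Since $\|\nabla^2J^H\|\le\nu_h$ and $\alpha_t\nu_h\le\mu_F/10$,
\begin{align*}
J^H(\vth_{t+1})-J^H(\vth_t)\ge\alpha_t\ip{\vu_t-\ve_t}{\vw_t}-\frac{\alpha_t\mu_F}{20}\|\vw_t\|^2 .
\end{align*}
Using $\ip{\ve_t}{\vw_t}\le\frac{\mu_F}8\|\vw_t\|^2+\frac2{\mu_F}\|\ve_t\|^2$ and taking expectations, we get
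\begin{align}\label{eq:ascent}
\delta_{t+1}\le\delta_t-\alpha_tP_t+\Big(\frac18+\frac1{20}\Big)\alpha_tW_t+\frac12\beta_tU_t .
\end{align}

Next, $\ve_{t+1}=(1-\beta_{t+1})(\ve_t+\vxi)+\beta_{t+1}\vxi'$, where
\begin{align*}
\vxi&=\mH(\hat\tau_{t+1};\hat{\vth}_{t+1})\,\alpha_t\vw_t-\big(\nabla J^H(\vth_{t+1})-\nabla J^H(\vth_t)\big),\\
\vxi'&=\vg(\tau_{t+1};\vth_{t+1})-\nabla J^H(\vth_{t+1}).
\end{align*}
Condition on the first $t$ iterations. By \eqref{eq:ftc} and Lemma~\ref{lem:est}, $\vxi$ and $\vxi'$ are centered, with second moments at most $\nu_h^2\alpha_t^2\|\vw_t\|^2$ and $\nu_g^2$. The cross terms with $\ve_t$ therefore vanish. We bound the noise by $\|\bm x+\bm y\|^2\le2\|\bm x\|^2+2\|\bm y\|^2$ and use $\nu_h^2\alpha_t^2\le\mu_F^2\beta_t/120$ to obtain
\begin{align*}
V_{t+1}\le(1-\beta_{t+1})^2\Big(V_t+\frac{\beta_tW_t}{60}\Big)+\frac{2\beta_{t+1}^2\nu_g^2}{\mu_F}.
\end{align*}
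Multiply this by $4\alpha_{t+1}/\beta_{t+1}$. Both schedules decrease, and
\begin{align*}
\frac{(1-\beta_{t+1})^2}{\beta_{t+1}}=\frac{(t+1)^2}{\tau_0(t+1+\tau_0)}\le\frac t{\tau_0}=\frac{1-\beta_t}{\beta_t},
\end{align*}
so that
\begin{align}\label{eq:var}
U_{t+1}\le(1-\beta_t)U_t+\frac1{15}\alpha_tW_t+\frac{8\alpha_t\beta_t\nu_g^2}{\mu_F}.
\end{align}
Lemma~\ref{lem:sgd}, applied conditionally on $(\vth_t,\vu_t)$, gives $W_t\le2P_t$. As $\frac18+\frac1{20}+\frac1{15}<\frac14$, the sum of \eqref{eq:ascent} and \eqref{eq:var} yields
\begin{align}\label{eq:drop}
\Lambda_{t+1}\le\Lambda_t-\frac12(\alpha_tP_t+\beta_tU_t)+\frac{8\alpha_t\beta_t\nu_g^2}{\mu_F}.
\end{align}

\medskip\noindent\emph{Step 2: the size of $\Lambda_t$.}
Inequality \eqref{eq:dom} uses Assumption~\ref{ass:fisher} at one parameter only, so it holds at $\vth_t$. Insert $\nabla J(\vth_t)=\vu_t-\ve_t+(\nabla J-\nabla J^H)(\vth_t)$ on its right side, and replace $J$ by $J^H$ on its left side. By Lemma~\ref{lem:est} and $\mu_F\le M_g$, each of the two truncation errors costs at most $\zeta$. Jensen's inequality and Lemma~\ref{lem:sgd} then give
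\begin{align*}
\delta_t\le\sqrt{M_g}\;\E\|\mF(\vth_t)^{-1}\vu_t\|+\frac{\sqrt{M_g}}{\mu_F}\,\E\|\ve_t\|\le\sqrt{2\kappa c_KP_t}+\sqrt{\kappa V_t}.
\end{align*}
Multiplying by $2/n$ and applying $2\sqrt{xy}\le x+y$ to each term, we find
\begin{align*}
\frac2n\delta_t\le\frac{\alpha_tP_t}2+\frac{4\kappa c_K}{\alpha_tn^2}+\alpha_tV_t+\frac{\kappa}{\alpha_tn^2}.
\end{align*}
Here $\alpha_tV_t=\beta_tU_t/4$. Also $\frac2nU_t\le\beta_tU_t/4$, because $\tau_0\ge8$. Therefore
\begin{align}\label{eq:size}
\frac2n\Lambda_t\le\frac12(\alpha_tP_t+\beta_tU_t)+\frac{5\kappa c_K}{\alpha_tn^2}.
\end{align}

\medskip\noindent\emph{Step 3: summation.}
Adding \eqref{eq:drop} and \eqref{eq:size} gives the linear recursion
\begin{align}\label{eq:rec}
\Lambda_{t+1}\le\Big(1-\frac2n\Big)\Lambda_t+\frac C{n^{3/2}}.
\end{align}
Hence $n(n-1)\Lambda_{t+1}\le(n-1)(n-2)\Lambda_t+C\sqrt n$, which telescopes to
\begin{align*}
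(N-1)(N-2)\Lambda_T\le\tau_0(\tau_0-1)\Lambda_1+\tfrac23CN^{3/2}.
\end{align*}
We have $\delta_1\le\Delta_1$ and $U_1\le4\alpha_0\beta_1^{-1/2}\nu_g^2/\mu_F\le5\alpha_0\nu_g^2/\mu_F$. Moreover, $(N-1)(N-2)\ge\frac23N^2$ because $N\ge10$. Since $\Delta_T\le\delta_T+b+3\zeta\le\Lambda_T+b+3\zeta$, the bound \eqref{eq:path} follows.
\end{proof}

\begin{remark}
A potential made of the gap and a weighted estimator error, together with the recursion for $V_t$, goes back to STORM \cite{storm} and is used in \cite{fatkhullin,fwc}. Measuring the gap from the approximation floor is also a known device; see, e.g., \cite{montenegro}. The recursion in \cite[Lemma 4.10]{fwc} is available only while $\Delta_t$ exceeds a multiple of $b$, so summing it over all $t$ calls for a further argument. In contrast, \eqref{eq:rec} holds for every $t$, whatever the sign of $\delta_t$.
\end{remark}

\section{An Example}\label{sec:example}

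We exhibit an instance of Theorem~\ref{thm:path} with $\eb=0$ and $\Delta_1=1/2$. The conclusion $D\le0$ of Section~\ref{sec:main} and of \cite{naskar} is therefore false under the hypotheses of that theorem.

\paragraph{The model.}
Let $d=1$ and $\mathcal A=[-1,\infty)$. The process starts in a state $s_\circ$, where the reward is $-1$ if $a<0$ and $0$ otherwise. It then moves to an absorbing state with zero reward, where the policy does not depend on $\theta$. With $p=1/(1+e^\theta)$, let
\begin{align*}
\pi_\theta(a|s_\circ)=p\quad(a<0),\qquad \pi_\theta(a|s_\circ)=\frac{(1-p)\,e^{3\theta}}{(1+e^{3\theta}a)^2}\quad(a\ge0).
\end{align*}
Then $J(\theta)=-p$ and $J^*=0$. Let $\pi^*$ always play $a=0$, and let $\theta_1=0$.

\paragraph{The assumptions.}
At $s_\circ$, the score is $p-1$ for $a<0$. For $a\ge0$ it is $p+3Y$, where $Y=(1-e^{3\theta}a)/(1+e^{3\theta}a)$ is uniform on $(-1,1]$ given $a\ge0$. So Assumption~\ref{ass:reg} holds with $M_g=16$ and $M_h=5$, and
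\begin{align*}
F(\theta)=(1-\gamma)(1-p)(p+3),\qquad (1-\gamma)w^*_\theta=\frac p{p+3}.
\end{align*}
At $(s_\circ,0)$ the advantage is $p$ and the score is $p+3$, while both vanish in the absorbing state. Hence Assumption~\ref{ass:fisher} holds at every $\theta\ge0$, with $\eb=0$ and $\mu_F=1-\gamma$.

\paragraph{The iterates.}
If $a^0<0$, the estimators \eqref{eq:est} are $\vg=1-p\ge0$ and $\mH=-(1-p)(1-2p)\ge-1$. Otherwise both are zero. Algorithm~\ref{alg:sgd} returns $w_t=\omega_tu_t$ for some random $\omega_t\in[0,\eta K]=[0,K/64]$, and so
\begin{align*}
u_{t+1}=\beta_{t+1}\vg+(1-\beta_{t+1})(1+\alpha_t\omega_t\mH)\,u_t .
\end{align*}
If $\alpha_0K\le64$, induction gives $u_t\ge0$ and $\theta_t\ge0$ for all $t$. For instance, take $K\le64$, $\tau_0=20$, $H$ as in \eqref{eq:param}, and $\alpha_0=\mu_F/(\sqrt{120}\,\nu_h)\le1$. Theorem~\ref{thm:path} then shows that the gap falls from $1/2$ to $\calO(T^{-1/2}\log T)$.

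\section{Conclusions}\label{sec:concl}
Under uniform assumptions, the convergence theorem for NPG-HM follows from gradient dominance at the maximizer of one explicit function. When the assumptions hold only along the iterates, it follows from two correlation inequalities for the inner loop and a linear recursion. The second proof uses the sub-problem solver only through Lemma~\ref{lem:sgd}, so it applies to any solver that satisfies these two inequalities. It would be useful to find general conditions that keep the iterates in a region where the Fisher matrix is non-degenerate, as happens in Section~\ref{sec:example}.

\section{Proofs of Technical Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:est}}
The vector $\vz_i$ is the gradient of the log-density of the first $i+1$ transitions, and Assumption~\ref{ass:reg} permits differentiation under the integral. Thus $\nabla\E[r^i]=\E[r^i\vz_i]$, which gives $\E\vg=\nabla J^H$. Differentiating once more gives $\E\mH=\nabla^2J^H$.

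Each score has mean zero given the past and the current state, so $\E\|\vz_i\|^2\le(i+1)M_g$. In particular, the series $\sum_i\gamma^i\E[r^i\vz_i]$ converges uniformly in $\vth$, and its sum is $\nabla J$. For $m\ge0$, Cauchy--Schwarz and the inequality $i+1\le(m+1)(i-m+1)$ for $i\ge m$ give
\begin{align*}
\E\Big(\sum_{i\ge m}\gamma^i\|\vz_i\|\Big)^2\le\frac{\gamma^m}{1-\gamma}\sum_{i\ge m}\gamma^i(i+1)M_g\le(m+1)\gamma^{2m}\nu_g^2 .
\end{align*}
The case $m=0$ shows that $\E\|\vg\|^2\le\nu_g^2$. The case $m=H$ shows that
\begin{align*}
\|\nabla J-\nabla J^H\|^2\le(H+1)\gamma^{2H}\nu_g^2\le2H^2\gamma^{2H}\nu_g^2\le\nu_h^2\gamma^{2H}/M_g .
\end{align*}
By \eqref{eq:est}, $\|\mH\|\le H\sqrt{M_g}\,\|\vg\|+M_h/(1-\gamma)^2$, and hence $\E\|\mH\|^2\le\nu_h^2$. Finally, $|J-J^H|\le\gamma^H/(1-\gamma)\le\nu_h\gamma^H/M_g$. \qed

\subsection{Proof of Lemma~\ref{lem:sgd}}
Write $\mF=\mF(\vth)$. The vector $\vx_k$ is independent of $\vw^k$ and satisfies $\E[\vx_k\vx_k^\tran]=\mF$. Since $\eta\|\vx_k\|^2\le1$,
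\begin{align*}
\|\vw^{k+1}-\eta\vu\|^2=\|(\mI-\eta\vx_k\vx_k^\tran)\vw^k\|^2\le\|\vw^k\|^2-\eta\ip{\vx_k}{\vw^k}^2 .
\end{align*}
Expand the left side, drop $\eta^2\|\vu\|^2$, and take expectations:
\begin{align*}
\E\|\vw^{k+1}\|^2-(1-\eta\mu_F)\,\E\|\vw^k\|^2\le2\eta\,\E\ip{\vu}{\vw^{k+1}}.
\end{align*}
As $\vw^0=\bm0$, summing over $k<K$ gives $\mu_F\sum_{k=0}^K\E\|\vw^k\|^2\le2(K+1)\,\E\ip{\vu}{\vw}$. The first claim follows from the convexity of $\|\cdot\|^2$.

For the second claim we use, as in \cite{lissa,mondal}, that the means follow the noiseless iteration $\E\vw^{k+1}=(\mI-\eta\mF)\E\vw^k+\eta\vu$. With $\widehat{\vw}=\mF^{-1}\vu$, its solution is $\E\vw^k=(\mI-(\mI-\eta\mF)^k)\widehat{\vw}$. The eigenvalues of $\mF$ lie in $[\mu_F,1/\eta]$, so for $0\le k\le K$,
\begin{align*}
\E\ip{\vu}{\vw^k}=\widehat{\vw}^\tran\mF\big(\mI-(\mI-\eta\mF)^k\big)\widehat{\vw}
\ge\big(1-(1-\eta\mu_F)^k\big)\mu_F\|\widehat{\vw}\|^2\ge\frac k{4\kappa+K}\,\mu_F\|\widehat{\vw}\|^2 .
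\end{align*}
The last step uses $(1-x)^k\le1/(1+kx)$ with $x=\eta\mu_F=1/(4\kappa)$. The average of $k/(4\kappa+K)$ over $k=0,\dots,K$ is $1/(2c_K)$, which proves the second claim. \qed

\end{document}
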